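# Sharp Fixed-Point Error Bounds for Quantile Temporal-Difference Learning with Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of the value predictions to which quantile temporal-difference learning (QTD) converges. For every integrable reward tail, number of quantiles $m$ and effective horizon $H$, we determine the worst-case error up to universal constants. It is the contribution to the mean of an $H$-step return made by its largest $H/m$ fraction of outcomes. This improves the bounds of Rowland et al. (2023) by a factor of up to order $H$. We then show that a fixed non-uniform choice of quantile levels attains the bounded-reward rate $H^2/m$ whenever the tail has a finite $L\log^\kappa L$ moment with $\kappa>1$. No choice of weights improves this rate, or extends it to $\kappa=1$.

## 1 Introduction

Quantile temporal-difference learning (QTD; Dabney et al., 2018) represents each return distribution by $m$ quantiles, whose average is used as a value estimate. Rowland et al. (2023) found that this estimate can be more accurate than that of classical TD learning, especially when rewards are heavy-tailed. Its cost is a bias that persists at convergence. With $H$ the effective horizon, they bound this bias by $O(H^2/m)$ for bounded rewards and by $O(H^2\sqrt{\log m}/m)$ for sub-Gaussian rewards. Under a finite $p$-th moment, their general bound gives $O(H^2/m^{1-1/p})$.

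The guarantee is therefore weakest in the environments that favour QTD most. The rate for bounded rewards is known to be tight (Bringas Miranda et al., 2026). For unbounded rewards, we know of no improvement and no matching lower bound. This paper gives both, for all tails at once (Theorem 3.1).

> *In the worst case, the bias of QTD has the same order as the cost of ignoring the largest $H/m$ fraction of $H$-step returns.*

For sub-Gaussian rewards, the factor $\sqrt{\log m}$ disappears unless $m$ is exponential in $H$. Under a $p$-th moment, the bound becomes $O(H^2/m+H/m^{1-1/p})$. For every tail, the number of quantiles needed for a given relative accuracy is linear in the horizon.

We also show that the remaining dependence on the tail comes from weighting the quantiles equally. With levels that become finer towards 0 and 1, the error is $O(H^2/m)$ under an assumption only slightly stronger than a finite mean (Theorem 4.1). Table 1 summarises the results.

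| Tail $\mathbb P(W>w)$ | Rowland et al. (2023), upper bound | QTD, exact order | Graded QTD, upper bound |
|---|---|---|---|
| $\mathbf 1[w<1]$ | $H^2/m$ | $H^2/m$ | $H^2/m$ |
| $e^{-w^2}$ | $H^2\sqrt{\log m}/m$ | $(H^2+H^{3/2}\sqrt{\log(m/H)})/m$ | $H^2/m$ |
| $e^{-w}$ | $H^2\log(m)/m$ | $(H^2+H\log(m/H))/m$ | $H^2/m$ |
| $\min\{1,w^{-p}\}$, $p>1$ | $H^2/m^{1-1/p}$ | $H^2/m+H/m^{1-1/p}$ | $H^2/m$ |

*Table 1. Worst-case fixed-point error for $m\ge H$, when reward magnitudes are dominated by $W$. Constants in the last row depend on $p$.*

## 2 Background

A policy $\pi$ induces a Markov reward process (MRP) on a finite state space $\mathcal X$. We write $(R,X')$ for the reward and next state of a transition from $x$, and $\mathbb P_x$ for their joint law. Given a discount factor $\gamma\in(0,1)$, the return $\sum_{t\ge0}\gamma^tR_t$ from $x$ has distribution $\eta^\pi(x)$ and mean $V^\pi(x)$. The effective horizon is
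$$H=\lceil 1/(1-\gamma)\rceil\ge2 .$$

### 2.1 Quantile temporal-difference learning

QTD($m$) stores estimates $\theta(x,i)$ for the levels $\tau_i=\frac{2i-1}{2m}$, with weights $p_i=1/m$, for $i=1,\dots,m$. A transition $(x,r,x')$ produces the update
$$\theta(x,i)\leftarrow\theta(x,i)+\alpha\Big(\tau_i-\sum_{j=1}^mp_j\mathbf 1[r+\gamma\theta(x',j)<\theta(x,i)]\Big).\tag{1}$$
The distribution and value estimates are $\eta_\theta(x)=\sum_ip_i\delta_{\theta(x,i)}$ and $V_\theta(x)=\sum_ip_i\theta(x,i)$.

Let $Z_x=R+\gamma\theta(X',J)$, where $J$ is an independent index with law $(p_j)$. We call $\theta$ a *fixed point* if each $\theta(x,i)$ is a $\tau_i$-quantile of $Z_x$:
$$\mathbb P(Z_x<\theta(x,i))\le\tau_i\le\mathbb P(Z_x\le\theta(x,i)).\tag{2}$$
These are the convergence points of QTD identified by Rowland et al. (2024). There may be more than one.

### 2.2 Reward tails

An *envelope* is a random variable $W\ge0$ with mean $\mu\in(0,\infty)$. An MRP *has envelope $W$* if
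$$\mathbb P_x(|R|>w)\le\mathbb P(W>w)\qquad\text{for all }x\in\mathcal X,\ w\ge0 .$$
Every MRP with integrable rewards has an envelope. Adding a constant to all rewards shifts $V_\theta$ and $V^\pi$ equally, so we may centre the rewards first.

In this notation, Proposition B.1 of Rowland et al. (2023) has leading term of order $\frac{H^2}{m}F_W^{-1}(1-\frac1{2m})$, where $F_W^{-1}$ is the quantile function of $W$. This gives the second column of Table 1.

## 3 Theoretical analysis

### 3.1 Fixed-point error

For an integrable $U\ge0$ and $v>0$, define
$$\Lambda_U(v)=\int_{(1-v)_+}^1F_U^{-1}(\tau)\,\mathrm d\tau .$$
For $v\le1$, $\Lambda_U(v)/v$ is the mean of $U$ over its largest $v$ fraction of outcomes, also called its conditional value-at-risk. Let $W_1,W_2,\dots$ be independent copies of $W$, and put
$$Y=W_1+\dots+W_H .$$
We write $\overline w_1$ for the maximum over states of the Wasserstein-1 distance. All proofs are in Appendix B.

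**Theorem 3.1.** *There is a universal constant $c>0$ such that the following hold for every envelope $W$, every $\gamma\in(0,1)$ and every $m\ge1$.*

*(a) In every MRP with envelope $W$, every fixed point of QTD($m$) satisfies*
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le49\,\Lambda_Y(H/m).$$

*(b) There is an MRP with envelope $W$ in which every fixed point of QTD($m$) satisfies*
$$\|V_\theta-V^\pi\|_\infty\ge c\,\Lambda_Y(H/m).$$

**Remark 3.2.** The fixed-point error is governed by the spread of the quantile estimates. The earlier analysis bounds this spread as though $H$ successive rewards could all lie at their $(1-\frac1{2m})$-quantile. We use the fact that discounting pulls the estimates inwards, so that an outlying estimate persists only if probability of order $1/m$ reaches it at each step. Over a horizon, this requires probability of order $H/m$.

The constants are not optimised. For bounded rewards, the earlier bound has the same order and a better constant.

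### 3.2 Light and heavy tails

Let $\mathcal E_m(W,\gamma)$ be the supremum of $\|V_\theta-V^\pi\|_\infty$ over MRPs with envelope $W$ and their QTD($m$) fixed points. By Theorem 3.1, finding its order is a calculation about sums of independent variables. We write $\asymp$ for equality up to constant factors.

**Proposition 3.3.** *Let $m\ge H$ and $\ell=\log(m/H)$.*

*(a) If $\mathbb P(W>w)=\exp(-(w/\sigma)^\zeta)$ with $\zeta\ge1$, then, with universal constants,*
$$\mathcal E_m(W,\gamma)\asymp\frac{\sigma H^2}{m}\big(1+(\ell/H)^{1/\zeta}\big).$$

*(b) If $\mathbb P(W>w)=\min\{1,(\sigma/w)^p\}$ with $p>1$, then, with constants depending only on $p$,*
$$\mathcal E_m(W,\gamma)\asymp\frac{\sigma H^2}{m}+\frac{\sigma H}{m^{1-1/p}}.$$

By Markov's inequality, the upper bound in (b) covers all MRPs with $\max_x\mathbb E_x|R|^p\le\sigma^p$. The next result sharpens Proposition 4.3 of Rowland et al. (2023), under the same assumption on rewards.

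**Proposition 3.4.** *Suppose all reward distributions are sub-Gaussian with parameter $\sigma^2$, with means in an interval of length $\Delta$. For $m\ge H$, every fixed point of QTD($m$) satisfies*
$$\|V_\theta-V^\pi\|_\infty\le\frac{100}{m}\Big((\Delta+\sigma)H^2+\sigma H^{3/2}\sqrt{\log(m/H)}\Big).$$
*When $\gamma\ge1/2$ and $\sigma\le\Delta$, this is tight over the class up to a universal constant.*

Their Proposition 4.4 shows that the error vanishes as $m\to\infty$ with $\gamma$ fixed. We can now say exactly how $m$ must scale with the horizon.

**Proposition 3.5.** *Fix any envelope $W$. Along any sequence of pairs $(m,\gamma)$, the normalised error $(1-\gamma)\mathcal E_m(W,\gamma)$ tends to 0 if and only if $m(1-\gamma)\to\infty$.*

For the tail $w^{-p}$, the earlier bound gives this convergence only when $m/H^{p/(p-1)}\to\infty$.

## 4 A variant: Graded quantile temporal-difference learning

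Theorem 3.1(b) shows that a better rate requires changing the algorithm. We change only its levels and weights. Given a *grid* $0=s_0<s_1<\dots<s_m=1$, we use (1) and (2) with
$$p_i=s_i-s_{i-1},\qquad\tau_i=(s_{i-1}+s_i)/2 .$$
This is the parametrisation of Yang et al. (2019), with the grid held fixed. QTD($m$) is the case $s_i=i/m$.

Fix $\kappa>1$, and let $\omega(s)=s(\kappa+\log(1/s))^\kappa$, with $\omega(0)=0$. *Graded QTD* takes $s_i$ to be the $i/m$-quantile of the probability density on $(0,1)$ proportional to $1/\omega(\min\{s,1-s\})$. The grid depends on neither the environment nor the discount factor.

**Theorem 4.1.** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $\gamma$, all $m$ and every MRP with envelope $W$, every fixed point of graded QTD satisfies*
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le C_\kappa\frac{H^2}{m}\,\mathbb E\big[W(1+\log_+(W/\mu))^\kappa\big].$$

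Thus the single choice $\kappa=2$ gives error $O(H^2/m)$ in every row of Table 1. Both the rate and the range of $\kappa$ are best possible.

**Proposition 4.2.** *(a) For every grid and every $\gamma\ge1/2$, there is an MRP with rewards in $[0,1]$ in which every fixed point has value error at least $c\min\{H,H^2/m\}$, where $c>0$ is universal.*

*(b) There is an envelope with $\mathbb E[W\log_+W]<\infty$ such that, for every $\gamma$ and every sequence of grids, $m$ times the worst-case value error tends to infinity with $m$.*

The guarantee also applies to the iterates of the learning algorithm.

**Proposition 4.3.** *Fix any grid and an MRP with integrable rewards. At each step $k$, apply (1) simultaneously at all states, using fresh transitions and deterministic step sizes $\alpha_k\ge0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely,*
$$\limsup_{k\to\infty}\|V_{\theta_k}-V^\pi\|_\infty\le\sup_{\theta\text{ fixed point}}\|V_\theta-V^\pi\|_\infty .$$

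## 5 Related work

**Fixed-point error.** The closest work is that of Rowland et al. (2023), which extends the bounded-reward analysis of Rowland et al. (2024). We keep their reduction to a one-step projection error, Inequality (3) below. Marthe et al. (2023) study the accumulation of projection errors over finite horizons. Bringas Miranda et al. (2026) determine the worst-case order for bounded returns, using a state that is left with probability $1/(4m)$. Lemma B.2 and Proposition 4.2(a) use the same device. Gerstenberg et al. (2024) treat unbounded rewards through dynamic programming with representations that grow across iterations.

**Finite-sample error.** Cheng, Peng and Zhang (2026) and Cheng and Zhang (2026) give rates for model-based estimation of the quantile fixed point. Cheng, Li, Peng and Zhang (2026) do so for QTD. These results bound the distance to the fixed point, and so complement ours.

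**Quantisation.** For a single distribution, it is known that the accuracy of $m$ equally weighted atoms depends on the tail (Xu and Berger, 2019; Bencheikh and Jourdain, 2022). Free weights attain the rate $1/m$ under a moment of order greater than one (Graf and Luschgy, 2000). This contrast motivates Section 4. The added difficulty here is that the distribution being quantised is itself the result of repeated quantisation.

## 6 Conclusion

We have determined the order of the worst-case fixed-point error of QTD for every reward tail. We have also shown that graded levels recover the bounded-reward rate under a moment condition with a sharp exponent. Our lower bounds use MRPs that depend on $m$ and $\gamma$, and a particular environment may have smaller error. The results concern bias only. Extreme quantiles take many samples to learn, so the best grid for a given sample size remains an open question.

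# APPENDICES

- Appendix A expresses the fixed-point condition as a rounding rule and derives a comparison principle.
- Appendix B proves the results of Sections 3 and 4.

## A Further background on fixed points

Throughout, we write
$$\beta=1-1/H,\qquad u=\min\{1,H/m\},\qquad K=\Lambda_Y(u)/u .$$
Then $K\ge H\mu$ and $uK=\Lambda_Y(H/m)$. We also have $\beta\ge\max\{\gamma,1/2\}$, $\beta^H\in[1/4,1/2]$ and $H/2\le1/(1-\gamma)\le H$. If $\gamma\ge1/2$, then $\gamma^{H-1}\ge\gamma^{1/(1-\gamma)}\ge1/4$.

### A.1 Fixed points and rounding

Fix any grid, and let $\mathcal G=\{1-s_0,\dots,1-s_m\}$. For a fixed point $\theta$, define
$$S_x(z)=\sum_ip_i\mathbf 1[\theta(x,i)>z],\qquad\widetilde S_x(z)=\mathbb P(Z_x>z)=\mathbb E_x\Big[S_{X'}\Big(\frac{z-R}{\gamma}\Big)\Big].$$

**Lemma A.1.** *$S_x(z)$ is a point of $\mathcal G$ nearest to $\widetilde S_x(z)$.*

*Proof.* By (2), $\theta(x,i)$ is non-decreasing in $i$. Suppose exactly $k$ of these values are at most $z$, so that $S_x(z)=1-s_k$. Then (2) gives $\tau_k\le\mathbb P(Z_x\le z)\le\tau_{k+1}$, where $\tau_0=0$ and $\tau_{m+1}=1$. On this interval, $s_k$ is a nearest grid point. ∎

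The distributional Bellman operator maps $\eta_\theta$ to the laws of the $Z_x$, fixes $\eta^\pi$, and is a $\gamma$-contraction in $\overline w_1$ (Bellemare et al., 2023, Proposition 4.15). Since $w_1$ bounds differences of means, the triangle inequality gives
$$\|V_\theta-V^\pi\|_\infty\le\overline w_1(\eta_\theta,\eta^\pi)\le H\max_x\int_{\mathbb R}|S_x(z)-\widetilde S_x(z)|\,\mathrm dz.\tag{3}$$

We use three further consequences of (2).

- Negating the rewards, and negating and reversing the estimates, gives a fixed point for the reflected grid.
- If rewards are non-negative, then $\min\theta\ge\gamma\min\theta$. Hence $\theta\ge0$ and $V_\theta(x)=\int_0^\infty S_x(z)\,\mathrm dz$.
- At an absorbing state with constant reward $r$, the same argument, applied to the smallest and largest estimates, shows that all estimates equal $r/(1-\gamma)$.

### A.2 A comparison principle

Write $\lfloor s\rfloor_{\mathcal G}$ for the largest point of $\mathcal G$ not exceeding $s$. For $z\in\mathbb R$, let $z'$ denote the random variable $(z-W)/\beta$.

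**Lemma A.2.** *Let $\phi:\mathbb R\to[0,1]$ be non-increasing and equal to 1 on $(-\infty,0]$. Suppose that, whenever $\phi(z)<1$, every point of $\mathcal G$ nearest to $\mathbb E\lfloor\phi(z')\rfloor_{\mathcal G}$ is at most $\phi(z)$. Then every fixed point in an MRP with envelope $W$ satisfies $S_x(z)\le\phi(z)$ and $\widetilde S_x(z)\le\mathbb E\phi(z')$ for all $x,z$.*

*Proof.* Call $b\ge0$ admissible if $S_x(z+b)\le\phi(z)$ for all $x,z$. The value $b=\|\theta\|_\infty$ is admissible. Since $S_x$ takes values in $\mathcal G$, any admissible $b$ satisfies
$$\widetilde S_x(z+\gamma b)\le\mathbb E_x\Big\lfloor\phi\Big(\frac{z-R}{\gamma}\Big)\Big\rfloor_{\mathcal G}\le\mathbb E_x\Big\lfloor\phi\Big(\frac{z-R}{\beta}\Big)\Big\rfloor_{\mathcal G}\le\mathbb E\lfloor\phi(z')\rfloor_{\mathcal G}.$$
The second inequality uses $\gamma\le\beta$ when $z>R$, and $\phi=1$ on $(-\infty,0]$ otherwise. The third uses stochastic domination of $R$ by $W$.

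Rounding is monotone, so Lemma A.1 and the hypothesis show that $\gamma b$ is admissible. Iterating, and using right-continuity of $S_x$, we find that 0 is admissible. The display with $b=0$ gives the second claim. ∎

### A.3 Tail integrals

The formula of Rockafellar and Uryasev (2002) states that
$$\Lambda_U(v)=\min_{b\ge0}\{vb+\mathbb E(U-b)_+\}.\tag{4}$$
For $v\ge1$ the minimum is at $b=0$. It follows that $\Lambda_U(v)$ is monotone in both arguments, positively homogeneous and countably subadditive in $U$, and satisfies $\Lambda_U(kv)\le k\Lambda_U(v)$ for $k\ge1$. Since $(Y-b)_+\ge\sum_{t=1}^H(W_t-b)_+$, it also gives
$$H\Lambda_W(1/m)\le\Lambda_Y(H/m).\tag{5}$$
For $v<1$, we have $\Lambda_U(v)/v\ge F_U^{-1}(1-v)$, and hence
$$\mathbb P\big(U>\Lambda_U(v)/v\big)\le v.\tag{6}$$

## B Proofs

### B.1 Proof of Theorem 3.1(a)

The main step is to bound the quantile estimates themselves.

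**Proposition B.1.** *In an MRP with envelope $W$, every fixed point of QTD($m$) satisfies $\|\theta\|_\infty\le48K$.*

*Proof.* Let $G=\sum_{t\ge0}\beta^tW_{t+1}$. Splitting the sum into blocks of length $H$ gives
$$\Lambda_G(u)\le\sum_{j\ge0}\beta^{jH}\Lambda_Y(u)\le2uK .$$
By (6) with $v=u/4$, we have $\mathbb P(G>8K)\le H/(4m)$.

Put $\Phi(z)=\mathbb P(G+4K>z)$, so that $\Phi(12K)\le H/(4m)$. The $H$ intervals $(12K\beta^{1-j},12K\beta^{-j}]$, $j=1,\dots,H$, are disjoint. One of their right endpoints $L\in[12K,48K]$ therefore satisfies
$$\Phi(\beta L)-\Phi(L)\le\frac1{4m}.\tag{7}$$
If $W$ is independent of $G$, then $W+\beta G$ has the law of $G$. Consequently
$$\mathbb E\Phi(z')=\mathbb P(G+4\beta K>z)\le\Phi(z).\tag{8}$$

We apply Lemma A.2 to $\phi=\min\{1,f\}$, where
$$f(z)=(\Phi(z)-\Phi(L))_++\frac{\beta}{5\mu m}(L-z)_+ .$$
Rounding to the uniform grid adds at most $1/(2m)$. We check the hypothesis in three regions.

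*Case $z<4K$.* Here $\Phi(z)=1$ and $L-z\ge8H\mu$. Thus $f(z)\ge1-\frac H{4m}+\frac{4H}{5m}\ge1$, and $\phi(z)=1$.

*Case $4K\le z\le\beta L$.* Since $W\ge0$, we have $z'\le L$, so the positive parts in $f(z')$ can be dropped. Also $\mathbb Ez'=z+(z/H-\mu)/\beta$. By (8) and $z\ge4H\mu$,
$$\mathbb Ef(z')\le f(z)-\frac{z/H-\mu}{5\mu m}\le f(z)-\frac3{5m}.$$
The rounded value is therefore at most $f(z)$.

*Case $z>\beta L$.* By monotonicity of $f$, then (8) at $\beta L$, and then (7),
$$\mathbb Ef(z')\le\mathbb Ef(L-W/\beta)\le\Phi(\beta L)-\Phi(L)+\frac1{5m}<\frac1{2m}.$$
The rounded value is therefore 0.

Lemma A.2 gives $S_x(L)\le f(L)=0$, so $\theta\le48K$. Negating the rewards gives $\theta\ge-48K$. ∎

*Proof of Theorem 3.1(a).* If $m<H$, then $u=1$. Comparing both distributions with $\delta_0$ gives $\overline w_1(\eta_\theta,\eta^\pi)\le48K+H\mu\le49uK$.

Suppose $m\ge H$, and let $b\ge0$. By Lemma A.1, the region $|z|\le48K+b$ contributes at most $(48K+b)/m$ to the integral in (3). By Proposition B.1, the rest contributes
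$$\mathbb E(|Z_x|-48K-b)_+\le\mathbb E(W-b)_+ .$$
Minimising over $b$, and using (4) and (5),
$$\overline w_1(\eta_\theta,\eta^\pi)\le48uK+H\Lambda_W(1/m)\le49uK.\qquad∎$$

### B.2 Proof of Theorem 3.1(b)

We construct three MRPs with non-negative rewards, and show that one of them always has the required error. Below, $o$ is an absorbing state with reward 0, and $y$ is an absorbing state whose reward is distributed as $W$. We write $N_x=mS_x$. By Lemma A.1, $N_x(z)$ is an integer within $1/2$ of $m\widetilde S_x(z)$.

**Lemma B.2.** *There is an MRP with envelope $W$ in which every fixed point has value error at least $H\Lambda_W(1/m)/8$. If $\gamma\ge1/2$, there is another in which every fixed point has value error at least $uH\mu/36$.*

*Proof.* Let $\rho=1/(4m)$. In both MRPs, a state $x$ pays 0 and returns to itself with probability $1-\rho$. Let $M=\max_i\theta(x,i)$. Then $m\widetilde S_x(\gamma M)\le1/4$, so $N_x(\gamma M)=0$. Hence $M\le\gamma M$, and $V_\theta(x)=0$.

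In the first MRP, with the remaining probability $x$ pays $F_W^{-1}(U)$, with $U$ uniform on $(1-\rho,1)$, and again returns to itself. Then
$$V^\pi(x)=\Lambda_W(\rho)/(1-\gamma)\ge H\Lambda_W(1/m)/8 .$$
In the second, with the remaining probability $x$ pays 0 and moves to $y$. Then
$$V^\pi(x)=\frac{\gamma\rho}{1-\gamma+\gamma\rho}\cdot\frac\mu{1-\gamma}\ge\frac{1}{2(8m/H+1)}\cdot\frac{H\mu}2\ge\frac{uH\mu}{36}.\qquad∎$$

The third MRP makes rounding errors accumulate in the same direction, over $H$ rounds and over a whole interval of returns.

**Lemma B.3.** *Let $H\ge8$, $m>3H$ and $q=F_Y^{-1}(1-3H/m)$. There is an MRP with envelope $W$ in which every fixed point has value error at least $2^{-13}Hq/m$.*

*Proof.* We may assume $q>0$.

**The estimates at $y$.** We have $N_y(z)\ge\mathbb EN_y((z-W)/\gamma)-1/2$, and $N_y=m$ on $(-\infty,0)$. Iterating $H$ times gives
$$N_y(z)\ge m\,\mathbb P\Big(\sum_{t=1}^H\gamma^{t-1}W_t>z\Big)-\frac H2\ge m\,\mathbb P(Y>4z)-\frac H2 .$$
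Since $\mathbb P(Y\ge q)\ge3H/m$,
$$N_y(z)\ge2H\qquad\text{for }0\le z<q/4.\tag{9}$$

**The MRP.** Let $\mathcal D=\{j/(2HD):j=1,\dots,D\}$, with the integer $D$ chosen so that:

(∗) For each integer $a\in[2H,m]$, fewer than half of the $d\in\mathcal D$ have $da$ within $1/8$ of an integer.

Any large $D$ will do. Indeed, as $D\to\infty$ the fraction in (∗) tends to the proportion of $[0,l]$ lying within $1/8$ of an integer, where $l=a/(2H)\ge1$. This proportion is at most $\lceil2l\rceil/(8l)\le3/8$, and there are finitely many values of $a$.

For $t=0,\dots,H$, let $\Gamma_t$ be the set of multiples of $1/(2HD)$ in $[\frac t{2H},1-\frac t{2H}]$. Fix $\varepsilon\in(0,1/2)$. To $o$ and $y$ we add the following states, all with reward 0.

- For $\lambda\in\Gamma_0$, the state $(0,\lambda)$ moves to $y$ with probability $(1-\varepsilon)\lambda$, and otherwise to $o$.
- For $t\ge1$ and $\lambda\in\Gamma_t$, the state $(t,\lambda)$ moves to $(t,\lambda,d)$, with $d$ uniform on $\mathcal D$.
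- The state $(t,\lambda,d)$ moves to $(t-1,\lambda-d)$ with probability $\frac12+\varepsilon$, and otherwise to $(t-1,\lambda+d)$.

Let $x^*=(H,1/2)$. From $x^*$, absorption takes exactly $2H+1$ steps. When $\varepsilon=0$, the coordinate $\lambda$ is a martingale, so absorption is at $y$ with probability $1/2$. By continuity, we can fix $\varepsilon>0$ such that
$$V^\pi(x^*)\ge\gamma^{2H+1}\Big(\frac{V^\pi(y)}2-\frac{Hq}{256m}\Big).\tag{10}$$

**Accumulation of rounding errors.** Take any fixed point and any $z\ge0$. Put
$$a=N_y(z),\qquad\chi=\mathbf 1[a\ge2H],$$
$$n_t(\lambda)=N_{(t,\lambda)}(\gamma^{2t+1}z),\qquad n_t(\lambda,d)=N_{(t,\lambda,d)}(\gamma^{2t}z).$$
Each $n$ is an integer within $1/2$ of the expected value of the corresponding integer at the next state, which is $a$ at $y$ and 0 at $o$. We claim that
$$n_t(\lambda)<\lambda a+\tfrac12-\tfrac{t\chi}8.\tag{11}$$

For $t=0$, we have $n_0(\lambda)\le(1-\varepsilon)\lambda a+\frac12$. This gives (11) if $\lambda a>0$. Otherwise $n_0(\lambda)=0$, and (11) again holds.

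Assume (11) at $t-1$, and put $b=\lambda a+\frac12-\frac{(t-1)\chi}8$. Let $k$ be the largest integer strictly below $b$. For $d\in\mathcal D$, let $k^-\le k^+$ be the largest integers strictly below $b-da$ and $b+da$. The inductive hypothesis gives
$$n_t(\lambda,d)\le\frac{k^-+k^+}2-\varepsilon(k^+-k^-)+\frac12 .$$
If $k^-=k^+$, then $n_t(\lambda,d)\le k^-$. If $k^-<k^+$, then $2n_t(\lambda,d)<k^-+k^++1$. In both cases, integrality gives
$$n_t(\lambda,d)\le\frac{k^-+k^+}2<b.\tag{12}$$
Thus $n_t(\lambda,d)\le k$ for all $d$, and so $n_t(\lambda)\le k$. This proves (11) if $k<b-\chi/8$.

In the remaining case, $\chi=1$ and $b\le k+1/8$. If $n_t(\lambda,d)=k$, then (12) gives $k^-+k^+\ge2k$, and therefore
$$da-\tfrac18<k-k^-\le k^+-k<da+\tfrac18 .$$
By (∗), this happens for fewer than half of the $d\in\mathcal D$. The average of $n_t(\lambda,d)$ is then strictly below $k-1/2$. Hence $n_t(\lambda)\le k-1<b-1/8$, which completes the induction.

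**The value error.** By (11), integrality and $H\ge8$, we have $n_H(1/2)\le a/2-\chi H/16$. Integrating over $z\ge0$ and using (9),
$$V_\theta(x^*)\le\gamma^{2H+1}\Big(\frac{V_\theta(y)}2-\frac{Hq}{64m}\Big).$$
Subtracting (10) and applying the triangle inequality gives
$$\tfrac32\|V_\theta-V^\pi\|_\infty\ge\gamma^{2H+1}\frac{3Hq}{256m}.$$
Finally, $\gamma^{2H+1}\ge\gamma^{3(H-1)}\ge1/64$. ∎

*Proof of Theorem 3.1(b).* If $H<8$, then $\Lambda_Y(H/m)\le H\Lambda_W(H/m)\le7H\Lambda_W(1/m)$. If $H\ge8$ and $m\le3H$, then $\Lambda_Y(H/m)\le H\mu\le3uH\mu$. Lemma B.2 covers both cases.

Otherwise, let $v=3H/m<1$, and let $q$ be as in Lemma B.3. We use a first-passage argument in the style of Hoffmann-Jørgensen (1974). Let $T$ be the first index with $W_1+\dots+W_T>q$, and let $A=\{T\le H\}=\{Y>q\}$. Then $\mathbb P(A)\le v$, and
$$(Y-q)_+\le\mathbf 1_AW_T+\sum_{t=1}^H\mathbf 1[T<t]\,W_t .$$
By independence, the sum has mean at most $vH\mu$. For any $b\ge0$, the first term has mean at most $vb+H\,\mathbb E(W-b)_+$. Its mean is therefore at most $H\Lambda_W(3/m)$. By (4),
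$$\Lambda_Y(H/m)\le vq+\mathbb E(Y-q)_+\le3\Big(\frac{Hq}m+uH\mu+H\Lambda_W(1/m)\Big).$$
Whichever of the three terms is largest, Lemma B.2 or B.3 supplies the required MRP. ∎

### B.3 Proofs of Propositions 3.3, 3.4 and 3.5

When $m\ge H$, we have $u=e^{-\ell}$ with $\ell=\log(m/H)$. By Theorem 3.1, it suffices to estimate $K$. Jensen's inequality on the largest $u$ fraction of outcomes gives, for $\lambda>0$,
$$\Lambda_U(u)/u\le\lambda^{-1}\big(\log\mathbb Ee^{\lambda U}+\ell\big).\tag{13}$$
Let $E_1,\dots,E_H$ be independent standard exponentials, with average $\bar E$. Taking $\lambda=H/2$ in (13), and applying Jensen's inequality again, shows that every concave increasing $g\ge0$ satisfies
$$\Lambda_{g(\bar E)}(u)/u\le g(2\log2+2\ell/H).\tag{14}$$

*Proof of Proposition 3.3.* (a) Write $W_t=\sigma E_t^{1/\zeta}$. By concavity, $Y\le\sigma H\bar E^{1/\zeta}$, so (14) gives $K\le2\sigma H(1+(\ell/H)^{1/\zeta})$. Conversely, $K\ge H\mu\ge\sigma H/e$. Also, all the $E_t$ exceed $\ell/H$ with probability $u$, so $K\ge\sigma H(\ell/H)^{1/\zeta}$.

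(b) Here $\mu=\sigma p/(p-1)$. Let $w=\sigma m^{1/p}$. The lower bound follows from $K\ge H\mu$ and from (5), which gives $K\ge w$.

For the upper bound, let $Y'=\sum_{t=1}^H\min\{W_t,w\}$. Then
$$\Lambda_Y(u)\le\Lambda_{Y'}(u)+H\,\mathbb E(W-w)_+=\Lambda_{Y'}(u)+\frac{uw}{p-1}.$$
Take $\lambda=(1+\ell)/(2w)$. Treating $s\le1/\lambda$ and $s>1/\lambda$ separately,
$$\mathbb Ee^{\lambda\min\{W,w\}}-1=\int_0^w\lambda e^{\lambda s}\,\mathbb P(W>s)\,\mathrm ds\le e\lambda\mu+(\sigma\lambda)^pe^{\lambda w}.$$
The quantity $H(\sigma\lambda)^pe^{\lambda w}=(\frac{1+\ell}2)^pe^{(1-\ell)/2}$ is bounded over $\ell\ge0$ by some $C_p\ge1$. Hence (13) gives
$$\Lambda_{Y'}(u)/u\le eH\mu+(C_p+\ell)/\lambda\le eH\mu+2C_pw.\qquad∎$$

*Proof of Proposition 3.4.* Centre the interval of means at 0. By the sub-Gaussian tail bound $2e^{-t^2/(2\sigma^2)}$, the variable $W=\Delta/2+\sigma\sqrt{2(\log2+E_1)}$ is an envelope. Concavity and (14) give
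$$K\le H\Delta/2+\sigma H\sqrt{6\log2+4\ell/H}\le H\Delta/2+2.04\,\sigma H+2\sigma\sqrt{H\ell}.$$
Theorem 3.1(a) now gives the upper bound.

For tightness, let $W=c_0\sigma\sqrt{E_1}$, with $c_0>0$ a small universal constant. Non-negative rewards dominated by $W$ are sub-Gaussian with parameter $\sigma^2$, and have means in $[0,\sigma]\subseteq[0,\Delta]$. The MRPs of Section B.2 therefore belong to the class, and by the calculation in Proposition 3.3(a) they yield both terms involving $\sigma$. The second MRP of Lemma B.2, with $W\equiv\Delta$, has deterministic rewards and yields the term $\Delta H^2/m$. ∎

*Proof of Proposition 3.5.* We have $1\le(1-\gamma)H\le2$ and $uH\mu\le\Lambda_Y(H/m)\le H\Lambda_W(H/m)$. Theorem 3.1 therefore gives
$$c\mu\min\{1,H/m\}\le(1-\gamma)\mathcal E_m(W,\gamma)\le98\,\Lambda_W(H/m).$$
Since $W$ is integrable, $\Lambda_W(v)\to0$ as $v\to0$. ∎

### B.4 Proof of Theorem 4.1

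We first prove a tail bound that holds for every grid. Let $h(t)=\min\{t^{1/2},t^2\}$ and $z_0=250H\mu$. For $z>0$, put
$$f(z)=h(z_0/z)+250H\,\mathbb Eh(W/z),\qquad\phi(z)=\min\{1,f(z)\}.$$
Set $\phi=1$ on $(-\infty,0]$. The function $f$ is finite because $h(t)\le t$.

**Proposition B.4.** *For every grid and every fixed point in an MRP with envelope $W$, both $\mathbb P(Z_x>z)$ and $\mathbb P(Z_x<-z)$ are at most $\phi(z)$.*

*Proof.* The definition of $h$ gives
$$t^{-2}f(z)\le f(tz)\le t^{-1/2}f(z)\qquad(t\ge1).\tag{15}$$
Fix $z$ with $\phi(z)<1$. Then $z>z_0$ and $\phi(z)=f(z)$. Let $\delta=\phi(z')-\phi(z)$.

**A typical step decreases $\phi$.** Let $A=\{W\le z/(2H)\}$. By Markov's inequality, $\mathbb P(A)\ge0.99$. On $A$, we have $z'\ge(1+\frac1{2H})z$. Since $(1+s)^{-1/2}\le1-2s/5$ on $[0,1/4]$, (15) gives
$$\delta\le-\frac{f(z)}{5H}\qquad\text{on }A.\tag{16}$$

**The expected increase is small.** If $W\le z/2$, then $z'\ge z-W$, and (15) gives
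$$\delta\le\big((1-W/z)^{-2}-1\big)f(z)\le6Wf(z)/z .$$
If $W>z/2$, then $\delta\le1\le4h(W/z)$. Therefore
$$\mathbb E\delta_+\le\frac{6\mu f(z)}{z}+4\,\mathbb Eh(W/z)\le\frac{f(z)}{25H}.\tag{17}$$

**Rounding.** Let $a<a+g$ be the consecutive points of $\mathcal G$ with $a\le\phi(z)<a+g$, and put $B=\lfloor\phi(z')\rfloor_{\mathcal G}-a$. We always have $B\le g+\delta$. On $A$ we also have $B\le0$, and hence $B\le B/4\le(g+\delta)/4$. By (16) and (17),
$$\mathbb EB\le\frac g4+0.01g+\frac{f(z)}H\Big(\frac1{25}-\frac{0.99}{20}\Big)<\frac g2 .$$
Every point of $\mathcal G$ nearest to $a+\mathbb EB$ is thus at most $a\le\phi(z)$, so Lemma A.2 applies.

Inequalities (16) and (17) also give $\mathbb E\delta\le0$. Hence $\mathbb P(Z_x>z)\le\mathbb E\phi(z')\le\phi(z)$. The bound is trivial where $\phi(z)=1$. The lower tail follows by negating the rewards, since the grid was arbitrary. ∎

*Proof of Theorem 4.1.* Differentiation shows that $\omega$ is increasing on $[0,1]$. Let $I_\kappa=2\int_0^{1/2}\mathrm ds/\omega(s)$, which is finite because $\kappa>1$. If $0<s\le1/2$ and $s_k\le s<s_{k+1}$, then
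$$\frac{s-s_k}{\omega(s)}\le\int_{s_k}^s\frac{\mathrm dt}{\omega(t)}\le\frac{I_\kappa}m .$$
The grid is symmetric, so every $s\in[0,1]$ is within $I_\kappa\,\omega(\min\{s,1-s\})/m$ of $\mathcal G$. Lemma A.1 and Proposition B.4 now give
$$\int_{\mathbb R}|S_x(z)-\widetilde S_x(z)|\,\mathrm dz\le\frac{2I_\kappa}m\int_0^\infty\omega(\phi(z))\,\mathrm dz.\tag{18}$$

Let $\Psi(t)=(1+\log_+t)^\kappa$. This function is non-decreasing, and $\Psi(st)\le\Psi(s)\Psi(t)$. Since $\phi(z)\ge\min\{1,(z_0/z)^2\}$,
$$\omega(\phi(z))\le(2\kappa)^\kappa f(z)\,\Psi(z/z_0).$$
For $w>0$, the substitution $z=wt$ gives
$$\int_0^\infty h(w/z)\Psi(z/z_0)\,\mathrm dz\le B_\kappa\,w\,\Psi(w/z_0),\qquad B_\kappa=\int_0^\infty h(1/t)\Psi(t)\,\mathrm dt<\infty .$$
We apply this with $w=z_0$ and with $w=W$. Since $z_0\ge\mu$ and $\Psi\ge1$,
$$\int_0^\infty\omega(\phi(z))\,\mathrm dz\le500(2\kappa)^\kappa B_\kappa\,H\,\mathbb E[W\Psi(W/\mu)].$$
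Substituting into (18), and then into (3), completes the proof. ∎

### B.5 Proof of Proposition 4.2

(a) Some consecutive points $a<a+g$ of $\mathcal G$ have $g\ge1/m$. Replacing each reward $r$ by $1-r$ reflects the grid and preserves the error, so we may assume $a\le1/2$.

Let $\rho=1/(4m)$. Take absorbing states $o$ and $y_0$, with rewards 0 and 1. All other states have reward 0. The state $x_0$ moves to $y_0$ with probability $a$, and otherwise to $o$. For $t=1,\dots,H$, the state $y_t$ moves to $y_{t-1}$, while $x_t$ moves to $y_t$ with probability $\rho$ and otherwise to $x_{t-1}$.

The return from $x_t$ is either 0 or $\gamma^{t+1}/(1-\gamma)$. The estimates at $o$ and at each $y_t$ are exact. Since $a+\rho(1-a)$ rounds to $a$, induction shows that $\eta_\theta(x_t)$ puts mass $a$ on the non-zero return and the rest on 0. The true mass is $1-(1-a)(1-\rho)^t$. The error at $x_H$ is therefore
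$$\frac{\gamma^{H+1}}{1-\gamma}(1-a)\big(1-(1-\rho)^H\big)\ge\frac H{64}\big(1-e^{-H/(4m)}\big)\ge\frac{Hu}{512}.$$

(b) For $j\ge3$, put $\xi_j=2^{-j}(j\log j)^{-2}$. Let $W$ take values in $\{0\}\cup\{2^j:j\ge3\}$, with $\mathbb P(W\ge2^j)=\xi_j$. Then $\mathbb E[W\log_+W]\le\sum_j1/(j\log^2j)<\infty$.

Fix a grid with $m\ge3$. The intervals $(\xi_j/2,\xi_j)$ are disjoint. If the $j$-th contains $m_j$ points of $\mathcal G$, then $\sum_jm_j\le m$. It has a subinterval of length at least $\xi_j/(2(m_j+1))$ that avoids $\mathcal G$. Near the middle of this subinterval, choose a point $t_j$ with a unique nearest point $\hat t_j\in\mathcal G$ and with
$$|\hat t_j-t_j|\ge\frac{\xi_j}{5(m_j+1)}.$$

Split $\{3,\dots,m\}$ according to the sign of $\hat t_j-t_j$. Let $\mathcal J$ be the part with the larger sum of $2^j|\hat t_j-t_j|$. Define a reward $R\ge0$ as follows. For $z\ge0$, set $\mathbb P(R>z)=t_j$, where $j$ is the least element of $\mathcal J$ with $2^j>z$, and set $\mathbb P(R>z)=0$ if there is none. This reward is dominated by $W$.

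Consider a state that pays $R$ and moves to $o$. By Lemma A.1, its value error is the integral of the rounding errors of $\mathbb P(R>z)$. These all have the same sign, so the error has magnitude at least
$$\sum_{j\in\mathcal J}2^{j-1}|\hat t_j-t_j|\ge\frac1{20}\sum_{j=3}^m\frac{(j\log j)^{-2}}{m_j+1}\ge\frac1{40m}\Big(\sum_{j=3}^m\frac1{j\log j}\Big)^2 .$$
The last step is the Cauchy–Schwarz inequality, and the final sum diverges as $m\to\infty$. ∎

### B.6 Proof of Proposition 4.3

We use a one-sided form of the Lyapunov argument of Rowland et al. (2024). The map sending $\theta$ to the largest $\tau_i$-quantiles of the $Z_x$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. It therefore has a fixed point $\theta^+$, whose targets we denote by $Z_x^+$. The smallest quantiles likewise give a fixed point $\theta^-$. Since $V_\theta$ is monotone in $\theta$, it suffices to show that, almost surely and in each coordinate,
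$$\theta^-\le\liminf_k\theta_k\le\limsup_k\theta_k\le\theta^+ .$$

Write $\theta_{k+1}=\theta_k+\alpha_k(F(\theta_k)+\xi_k)$, where $F(\theta)(x,i)=\tau_i-\mathbb P(Z_x<\theta(x,i))$ and the $\xi_k$ are bounded martingale differences. The series $\sum_k\alpha_k\xi_k$ converges almost surely. Put $\tilde\theta_k=\theta_k+\sum_{l\ge k}\alpha_l\xi_l$, so that $\tilde\theta_{k+1}=\tilde\theta_k+\alpha_kF(\theta_k)$. Let $D_k$ be the largest coordinate of $\tilde\theta_k-\theta^+$.

Fix $\varepsilon>0$. For all large $k$, we have $\alpha_k\le\varepsilon$ and $\|\tilde\theta_k-\theta_k\|_\infty\le\varepsilon$. Because $\theta^+$ consists of largest quantiles,
$$b=\min_{x,i}\big\{\mathbb P(Z_x^+<\theta^+(x,i)+\varepsilon)-\tau_i\big\}\in(0,1].$$

Suppose $(1-\gamma)D_k\ge5\varepsilon$. At any coordinate where $\tilde\theta_k-\theta^+\ge D_k-2\varepsilon$, we have $\theta_k-\theta^+\ge\gamma(D_k+\varepsilon)+\varepsilon$. Since $\theta_k-\theta^+\le D_k+\varepsilon$ in all coordinates, it follows that $F(\theta_k)\le-b$ at this coordinate. Every other coordinate of $\tilde\theta_{k+1}-\theta^+$ is at most $D_k-2\varepsilon+\alpha_k\le D_k-\alpha_k$. Thus $D_{k+1}\le D_k-b\alpha_k$.

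If instead $(1-\gamma)D_k<5\varepsilon$, we still have $D_{k+1}\le D_k+\varepsilon$. Since $\sum_k\alpha_k=\infty$, we obtain $\limsup_kD_k\le5\varepsilon/(1-\gamma)+\varepsilon$. Letting $\varepsilon\to0$ proves the upper bound. The lower bound follows by the same argument with signs reversed, using $\mathbb P(Z_x^-\le\theta^-(x,i)-\varepsilon)<\tau_i$. ∎
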